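# k-Anonymization with Hypergraphs of Minimal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation algorithms for $k$-anonymization work either with the *graph representation* of a database, which holds the generalization costs of pairs of records, or with the *hypergraph representation*, which holds the costs of sets of up to $2k-1$ records. We ask how large the hyperedges need to be. We study the best approximation ratio attainable, regardless of running time, from the costs of sets of at most $t$ records. For generalization by hierarchies it is $(1+o(1))k/t^2$ when $1\ll t\ll\sqrt k$, and $(\frac12+o(1))k$ for the graph representation. For generalization by intervals or by arbitrary subsets, under the monotone entropy measure, it is $\Theta((1+k/t^2)^2)$. In both settings, hyperedges of size $\Theta(\sqrt k)$ are necessary and sufficient for a constant ratio. For hierarchies we also give a randomized $O(k/t^2+\ln k)$-approximation that runs in time $n^{O(k)}$. The known $O(\ln k)$ guarantee can thus be obtained from hyperedges of size $\Theta(\sqrt{k/\ln k})$, and not from asymptotically smaller ones.

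## 1 Introduction

Suppose that a health registry wishes to publish its records, and must first blur attributes such as age and address so that no patient can be singled out. Under $k$-anonymity [Sam01, Swe02], it divides the $n$ records into clusters of size at least $k$, and generalizes entries until the records in each cluster look alike. Computing the information lost in one cluster is easy. The difficult part is to choose the clusters.

Suppose that the procedure that chooses them is told only the cost of making any $t$ or fewer records identical. If $t<k$, it never learns the cost of a single legal cluster. How good a clustering can it still find?

### 1.1 Graph and hypergraph representations

Meyerson and Williams [MW04] gave an $O(k\ln k)$-approximation for minimizing the number of suppressed entries. Aggarwal et al. [AFK+05] improved the ratio to $O(k)$ and allowed generalization hierarchies. Both algorithms use only the costs of pairs. Gionis and Tassa [GT09] introduced entropy-based measures of loss, and obtained the ratio $O(\ln k)$ in time $O(n^{2k})$ by using the costs of sets of up to $2k-1$ records. Logarithmic guarantees were also obtained in [PS07, KT12], again by evaluating whole candidate clusters. We know of no study of the range between these extremes.

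Aggarwal et al. also identified a barrier of $\Theta(k)$ for the graph representation: two databases with the same graph may have optimal losses that differ by that factor. This limits the *estimation* of the optimal loss. It does not by itself prevent an algorithm from *finding* a good clustering, since one clustering may be optimal for both databases.

Estimation is closely related to approximate inclusion-exclusion. Linial and Nisan [LN90] showed that the sizes of the $t$-wise intersections of $k$ sets determine the size of their union within a factor of $O(k/t^2)$ for $t\le\sqrt k$, and that this is tight. Larger values of $t$ are treated in [KLS96, BCWZ99, She08, Wol08], and adaptive queries in [Pre26]. The threshold $\sqrt k$ and the polynomial method that we use come from that line of work.

### 1.2 Our contribution

We determine the best ratio for finding a clustering (Theorem 3.3). Three ingredients are needed beyond approximate inclusion-exclusion.

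First, we construct databases that have the same representation and no good clustering in common. This turns limits on estimation into limits on optimization, with no loss in the constant.

Second, for hierarchies, we give an algorithm that matches the lower bound in the leading constant when $t=2$ or $1\ll t\ll\sqrt k$. The direct use of estimated costs gives a guarantee that is twice too large, because clusters may have nearly $2k$ records. We show that each cluster either can be recut into clusters of size close to $k$, or can be charged to the optimum. This algorithm uses exhaustive search. A second algorithm achieves the ratio $O(k/t^2+\ln k)$ in time $n^{O(k)}$.

Third, we treat the monotone entropy measure with intervals and with arbitrary subsets. There the cost is not sub-additive and is not the size of a union. We find a decomposition of that measure which shows that the threshold remains $\sqrt k$, while the ratio below the threshold is squared.

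All lower bounds are unconditional and apply to randomized algorithms.

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 defines representations of bounded rank and states the main theorem. Section 4 deals with estimating the cost of a single set. The lower bounds are in Section 5 and the algorithms are in Section 6. Section 7 lists open problems, and the appendix holds three postponed proofs.

## 2 Preliminaries

A database $D$ consists of $n\ge k$ labeled records, not necessarily distinct, with finite attributes $A_1,\dots,A_r$. For a set $S$ of records, $S(j)$ is the set of their values in $A_j$. Each attribute has a collection $\overline A_j$ of permitted subsets, which includes the singletons and $A_j$. The collection is *proper*, or a hierarchy, if any two of its members are nested or disjoint. *Suppression* is the case in which only the singletons and $A_j$ are permitted.

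Replacing an entry by $B\in\overline A_j$ incurs a penalty $\varphi_j(B)\ge0$, which is zero for singletons. Let $X_j$ be the $j$-th entry of a uniformly random record. The main examples are:

- the *tree measure* [AFK+05], in which $\varphi_j(B)$ is the relative height of $B$ in the hierarchy; under suppression it counts the suppressed entries;
- the *entropy measure* [GT09], $\varphi_j(B)=H(X_j\mid X_j\in B)$, in bits;
- the *monotone entropy measure* [GT09], $\varphi_j(B)=\Pr(X_j\in B)\cdot H(X_j\mid X_j\in B)$.

The *generalization cost* of $S$ is
$$d(S)=\sum_{j=1}^r\min\{\varphi_j(B):S(j)\subseteq B\in\overline A_j\}.$$
It is monotone in $S$, and it agrees with the definition in [GT09] when the penalties are monotone.

A *clustering* $\gamma$ is a partition of $D$ into sets of size at least $k$. Its loss is $\Pi(\gamma)=\sum_{S\in\gamma}|S|\,d(S)$, and $OPT$ is the minimal loss. By monotonicity, some optimal clustering has all sizes in $[k,2k-1]$.

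We consider two settings.

**The proper setting.** All collections are proper, and the penalties are arbitrary.

**The non-proper setting.** The measure is the monotone entropy measure. Each $\overline A_j$ consists either of all intervals in a linear order of $A_j$, or of all nonempty subsets of $A_j$ (*unrestricted generalization*).

In the proper setting, $d(S\cup T)\le d(S)+d(T)$ whenever $S\cap T\neq\emptyset$, as in [GT09]. Indeed, in each attribute the minimizing subsets for $S$ and $T$ intersect, so one contains the other. Hence $\delta(x,y)=d(\{x,y\})$ is a pseudometric. We extend $\delta$ to sets by taking the minimal distance. For every record $z$ and nonempty sets $I_1,\dots,I_q$, sub-additivity and monotonicity give
$$d(I_1\cup\dots\cup I_q)\le\sum_{i=1}^q\big(d(I_i)+\delta(z,I_i)\big).\tag{1}$$

## 3 Representations of bounded rank

**Definition 3.1** *The rank-$t$ representation of $D$ is the weighted hypergraph on the record labels in which every set $U$ of at most $t$ records is a hyperedge of weight $d(U)$. A rank-$t$ algorithm receives $k$ and this hypergraph, and outputs a clustering.*

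Rank $2$ is the graph representation. Rank $2k-1$ determines an optimal clustering.

**Example 3.2**
Count suppressed entries in the databases
$$D_0=\begin{bmatrix}0&0&0\\0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad D_1=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix}.$$
In both, every pair costs $2$ and every triple costs $3$. The full sets cost $3$ and $4$. For $k=4$, a rank-$3$ algorithm therefore cannot tell the value of $OPT$. It nevertheless finds the optimal clustering, as there is only one. □

Let $\rho_{\rm p}(k,t)$ be the infimum of those $\rho$ for which some randomized rank-$t$ algorithm, with unrestricted running time, has expected loss at most $\rho\cdot OPT$ on every database in the proper setting. Define $\rho_{\rm np}(k,t)$ likewise for the non-proper setting. Throughout, $k,t\ge2$ and
$$c=\max\{2,(t-1)^2\},\qquad R=k/c.$$

**Theorem 3.3** *The following hold, with absolute implied constants.*

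1. $k/t^2-1\le\rho_{\rm p}(k,t)\le R+O(R^{2/3}+1)$. *In addition,* $\rho_{\rm p}(k,2)\ge k/2$.
2. $\rho_{\rm np}(k,t)=\Theta\big((1+k/t^2)^2\big)$.
3. *There is a constant $C$ such that, for $C\sqrt k\le t\le k-2$, both ratios are $1+2^{-\Theta(t^2/k)}$.*

The lower bounds are Theorems 5.2 and 5.3. The upper bounds are Theorems 6.1 and 6.2.

## 4 Estimating the generalization cost

### 4.1 Previously known tools

The following observation underlies [LN90]. Square brackets denote indicators.

**Lemma 4.1** *Let $I$ be a set of size $s$, and let $P$ be a polynomial of degree at most $u$ with $P(0)=0$. There are coefficients $\eta_1,\dots,\eta_u$, depending only on $P$ and $s$, such that for all $Y\subseteq I$,*
$$\sum_{U\subseteq I,\ 1\le|U|\le u}\eta_{|U|}\,[U\cap Y\ne\emptyset]=P(|Y|).$$

**Proof.** The number of $j$-subsets that meet a set of size $a$ is $\binom sj-\binom{s-a}j$. This is a polynomial in $a$ of degree exactly $j$ that vanishes at $0$. For $1\le j\le u$, these polynomials span all admissible $P$. □

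We also use a theorem of Buhrman, Cleve, de Wolf and Zalka.

**Theorem 4.2** ([BCWZ99]; see also [Wol08]) *Let $2^{-s}\le\varepsilon\le1/3$. The least degree of a real polynomial $p$ with $|p(0)|\le\varepsilon$ and $|p(a)-1|\le\varepsilon$ for $a=1,\dots,s$ is $\Theta(\sqrt{s\log(1/\varepsilon)})$.*

Below, $T_m$ is the Chebyshev polynomial of degree $m$. It satisfies $T_m(\cos\theta)=\cos m\theta$, and $T_m(1+y)\ge1+m^2y$ for $y\ge0$.

### 4.2 The proper setting

Fix a set of records $I$ and a record $x\in I$. The members of $\overline A_j$ that contain the value of $x$ form a chain $B_0\subset B_1\subset\cdots$. Put $f_i=\min_{i'\ge i}\varphi_j(B_{i'})$, so that $0=f_0\le f_1\le\cdots$. Attribute $j$ contributes $\sum_i(f_{i+1}-f_i)[U(j)\not\subseteq B_i]$ to $d(U\cup\{x\})$. Hence there are $\alpha_Y\ge0$, indexed by the nonempty sets $Y\subseteq I\setminus\{x\}$, such that
$$d(U\cup\{x\})=\sum_Y\alpha_Y[U\cap Y\ne\emptyset]\qquad\text{for all }U\subseteq I\setminus\{x\}.$$
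In particular, $d(I)=\sum_Y\alpha_Y$. By Lemma 4.1, the rank-$t$ representation determines
$$\sum_Y\alpha_YP(|Y|)\qquad\text{whenever }\deg P\le t-1\text{ and }P(0)=0.\tag{2}$$

**Lemma 4.3** *In the proper setting, one can compute from the rank-$t$ representation a number $w(S)$ for each set $S$, such that*
$$\operatorname{diam}(S)\le w(S)\le d(S),\qquad d(I)\le(1+|I|/c)\,w(S)\quad\text{for all }I\subseteq S.\tag{3}$$

**Proof.** It suffices to find estimates $L(I)\le d(I)\le(1+|I|/c)L(I)$, with $L(I)=d(I)$ when $|I|\le t$, and to put $w(S)=\max_{I\subseteq S}L(I)$. Let $s=|I|>t$.

For $t\ge3$ we use the polynomial of [LN90]. Let $y(a)=(s-2a)/(s-2)$, which maps $[1,s-1]$ onto $[-1,1]$. Put
$$\tau=T_{t-1}(y(0))\ge1+\frac{2c}{s-2},\qquad P(a)=\frac{\tau-T_{t-1}(y(a))}{\tau+1}.$$
Then $P(0)=0$, and $\frac{\tau-1}{\tau+1}\le P\le1$ on $[1,s-1]$. Since $\frac{\tau+1}{\tau-1}\le1+s/c$, we may take (2) as $L(I)$.

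For $t=2$, let $L(I)$ be the average cost of a pair in $I$. Consider an attribute that is not constant on $I$, and the smallest permitted set $B\supseteq I(j)$. The maximal permitted proper subsets of $B$ split $I$ into at least two parts. At least $s-1$ pairs lie in different parts, and each of them costs as much as $I$ in this attribute. Thus $\binom s2L(I)\ge(s-1)d(I)$, that is, $d(I)\le\frac s2L(I)$. □

### 4.3 The non-proper setting

Here a set of records pays for meeting two disjoint sets at once.

**Lemma 4.4** *In the non-proper setting, for every set of records $I$ there are $\alpha_{Y,Z}\ge0$, indexed by pairs of disjoint nonempty subsets of $I$, such that*
$$d(U)=\sum_{Y,Z}\alpha_{Y,Z}\,[U\cap Y\ne\emptyset]\,[U\cap Z\neq\emptyset]\qquad\text{for all }U\subseteq I.$$

**Proof.** It suffices to treat one attribute $A_j$. Let $p_b$ be the frequency of the value $b$, and let $p_B=\sum_{b\in B}p_b$. For $\theta>0$, mark each value $b$ independently with probability $1-e^{-\theta p_b}$. Let $N_\theta(B)$ be the number of marked values in $B$. We claim that
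$$\varphi_j(B)=\frac1{\ln2}\int_0^\infty\mathbb E\big[(N_\theta(B)-1)^+\big]\,\frac{d\theta}{\theta^2}.\tag{4}$$
The expectation equals $\sum_{b\in B}(1-e^{-\theta p_b})-(1-e^{-\theta p_B})$. For $p>0$, substituting $u=\theta p$ gives
$$\int_\varepsilon^\infty(1-e^{-\theta p})\frac{d\theta}{\theta^2}=p\big(C_0-\ln\varepsilon-\ln p\big)+o(1)\qquad(\varepsilon\to0),$$
where $C_0$ is an absolute constant. So the integral in (4) is $p_B\ln p_B-\sum_{b\in B}p_b\ln p_b$, which proves the claim.

By (4), $\varphi_j$ is monotone. The cost of $U$ is therefore attained at the smallest permitted set $B\supseteq U(j)$. Let $b_1<\dots<b_q$ be the marked values, using an arbitrary order in the unrestricted case. Then $(N_\theta(B)-1)^+$ counts the indices $i\ge2$ with the following property.

- For intervals: $U(j)$ contains a value $\le b_{i-1}$ and a value $\ge b_i$.
- For unrestricted generalization: $U(j)$ meets $\{b_1,\dots,b_{i-1}\}$ and contains $b_i$.

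Each condition says that $U$ meets two given disjoint subsets of $I$. Discard the conditions in which one of those subsets is empty, and integrate. The resulting coefficients are finite, since they are bounded by $d(I)$. □

The product of indicators in Lemma 4.4 equals $[U\cap Y\ne\emptyset]+[U\cap Z\ne\emptyset]-[U\cap(Y\cup Z)\ne\emptyset]$. By Lemma 4.1, the rank-$t$ representation thus determines
$$\sum_{Y,Z}\alpha_{Y,Z}\big(P(|Y|)+P(|Z|)-P(|Y|+|Z|)\big)\qquad\text{whenever }\deg P\le t\text{ and }P(0)=0.\tag{5}$$
To keep every term in (5) positive, we replace the oscillating polynomial of Lemma 4.3 by a concave one. It is built from a power of the Fejér kernel, as in Jackson's classical construction.

**Lemma 4.5** *In the non-proper setting, the rank-$t$ representation determines $d(I)$ within a factor of $O((1+|I|/t^2)^2)$.*

**Proof.** Let $s=|I|>t$. Put $m=\min\{\lfloor(t+1)/3\rfloor,\lfloor\sqrt{s/2}\rfloor\}\ge1$ and $\sigma=s/m^2$. Then $2\le\sigma=O(1+s/t^2)$. Consider the polynomial
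$$F(x)=\frac{\sigma\,(1-T_m(1-2x/s))}{2x}$$
of degree $m-1$. For $x=s\sin^2\theta$ with $0<\theta\le\pi/2$, it equals $\sin^2(m\theta)/(m^2\sin^2\theta)$. Hence $0\le F(x)\le\min\{1,\sigma/x\}$ on $(0,s]$. If $x\le\sigma$, then $\sin\theta\le1/m$, so $m\theta\le\pi/2$ and $F(x)\ge4/\pi^2$.

Choose $P$ with $P(0)=0$ and $P''=-F^3$. Its degree is $3m-1\le t$. For integers $a,b\ge1$ with $a+b\le s$,
$$P(a)+P(b)-P(a+b)=\int_0^a\!\!\int_0^bF(u+v)^3\,dv\,du.$$
Restricting to the unit square shows that this is at least $(4/\pi^2)^3$. It is at most $\int_0^sxF(x)^3dx\le\frac32\sigma^2$. Since $d(I)=\sum\alpha_{Y,Z}$, the quantity (5) lies between $(4/\pi^2)^3d(I)$ and $\frac32\sigma^2d(I)$. □

### 4.4 Indistinguishable matrices

Two matrices of the same dimensions are *$t$-twins* if their restrictions to any set of at most $t$ rows have the same multiset of columns. A matrix is *exchangeable* if its multiset of columns is invariant under permutations of the rows. The next lemma is the dual side of approximate inclusion-exclusion. Its proof is standard [LN90, NS94] and is given in the appendix.

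**Lemma 4.6** *Let $h>t$, let $J$ be $\{1,\dots,h-1\}$ or $\{1,\dots,h\}$, and let $\rho\ge1$. Suppose that one of the following holds, where $C_1$ is a suitable absolute constant:*

*(a) $\rho<h/t^2-1$;*

*(b) $\sqrt h\le t\le h-2$ and $\rho=1+2^{-C_1t^2/h}$.*

*Then there are exchangeable binary $t$-twins $Q_0,Q_1$ with $h$ rows such that $\nu_1>\rho\,\nu_0>0$. Here $\nu_i$ is the number of columns of $Q_i$ whose Hamming weight is in $J$.*

## 5 Limits of bounded rank

### 5.1 The proper setting

We shall give the algorithm many candidate clusterings. The clusters of one candidate look like $Q_0$, and those of the others look like $Q_1$. We must also ensure that the algorithm gains nothing by assembling clusters from fragments of the candidates. A grid with its axis-parallel lines does not ensure this, since $k$ points fit into a subcube of dimension $\lceil\log_2k\rceil$. We need lines that are arranged locally like a tree.

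**Lemma 5.1** *For all $k,m\ge2$ and $g\ge1$, there are a nonempty finite set $V$, partitions $\mathcal L_1,\dots,\mathcal L_m$ of $V$ into sets of size $k$, and two finite families of maps $V\to\mathbb Z_k$, called main and auxiliary, with the following properties. Every main map has a type in $\{1,\dots,m\}$, and:*

*(a) On each member of $\mathcal L_i$, exactly one main map is non-constant, and its type is $i$. At most $k$ auxiliary maps are non-constant on it.*

*(b) If fewer than $g$ auxiliary maps are non-constant on a nonempty set $S\subseteq V$, then*
$$\sum_{z\text{ main}}(|z(S)|-1)\ge|S|-1.$$

The proof is in the appendix. It uses a homology cover of a graph of large girth, a device that was used for metric embeddings in [AGS12].

**Theorem 5.2** *Every rank-$t$ algorithm has ratio at least $k/t^2-1$, and at least $1+2^{-O(t^2/k)}$ if $\sqrt k\le t\le k-2$. This holds for binary attributes with suppression, under each of the tree, entropy and monotone entropy measures. For attributes with at most $k$ values, when suppressed entries are counted, every rank-$2$ algorithm has ratio at least $k/2$.*

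**Proof.** Take $\rho,Q_0,Q_1$ from Lemma 4.6, with $h=k$ and $J=\{1,\dots,k-1\}$. For the first two bounds it suffices to show that the ratio is at least $\rho$.

Let $u_i(s)$ be the number of columns of $Q_i$ that are non-constant on a given set of $s$ rows. Then $u_i(1)=0$ and $u_i(k)=\nu_i$. By exchangeability, $u_i(s+1)-u_i(s)$ counts the columns that are constant on the first $s$ rows and have the opposite value in row $k$. This is non-increasing in $s$, so
$$u_1(s)\ge\frac{s-1}{k-1}\,\nu_1.\tag{6}$$

*The databases.* Fix large integers $m$ and $K$, and apply Lemma 5.1 with $g=K\nu_1$. Index the rows of $Q_0,Q_1$ by $\mathbb Z_k$. For $1\le i\le m$, define a database $D_i$ on $V$ with the following columns.

- For each main map $z$ there are $K$ identical blocks of columns. In each block, record $v$ holds row $z(v)$ of $Q_0$ if $z$ has type $i$, and row $z(v)$ of $Q_1$ otherwise.
- For each auxiliary map $f$ and each $a\in\mathbb Z_k$ there is the column $[f(v)=a]$.

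Next, add the bitwise complement of each record as a new record. Finally, add $g$ columns that are $0$ on the old records and $1$ on the new ones.

Every column is now balanced, so a suppressed entry costs $1$ under all three measures. A set of at most $t$ records involves at most $t$ rows of the matrix in each block. As $Q_0$ and $Q_1$ are $t$-twins, all the $D_i$ have the same rank-$t$ representation.

*The optimum.* Cluster both halves of $D_i$ according to $\mathcal L_i$. By property (a), $OPT(D_i)\le n(K\nu_0+k^2)$.

*Any clustering.* Let $d_i$ be the cost in $D_i$, and let $|S|\ge k$. If $S$ meets both halves, or if at least $g$ auxiliary maps are non-constant on it, then $d_i(S)\ge K\nu_1$ for all $i$. Otherwise, (6) and property (b) give
$$\frac1m\sum_{i=1}^md_i(S)\ge\Big(1-\frac1m\Big)K\sum_{z\text{ main}}u_1(|z(S)|)\ge\Big(1-\frac1m\Big)K\nu_1.$$
So every clustering has loss at least $n(1-1/m)K\nu_1$ on average over $i$. The algorithm has the same output distribution on all the $D_i$. On one of them its ratio is therefore at least
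$$\Big(1-\frac1m\Big)\frac{K\nu_1}{K\nu_0+k^2},$$
which tends to $\nu_1/\nu_0>\rho$ as $m,K\to\infty$.

For the last assertion, let $Q_0$ have two columns, each with $k$ distinct values, and let $Q_1$ be the $k\times k$ identity matrix. Then $u_0(s)=2$ and $u_1(s)=s$ for $s\ge2$. Thus $u_0(2)=u_1(2)$, and (6) holds with $\nu_1=k$. The same construction without the complemented records, and with $\nu_0=2$, gives the ratio $k/2$. □

For binary attributes, suppression coincides with generalization by intervals and with unrestricted generalization. Theorem 5.2 thus gives the lower bound in Theorem 3.3(3) in both settings.

### 5.2 The non-proper setting

Suppose that an attribute has two frequent values and a rare value between them. Under the monotone entropy measure, a cluster pays almost nothing unless it contains both frequent values. This is the example by which [GT09] showed that sub-additivity may fail. It allows us to multiply two gaps from Lemma 4.6.

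**Theorem 5.3** *Let $h=\lfloor k/2\rfloor>2t^2$. Under the monotone entropy measure, every rank-$t$ algorithm has ratio at least $\frac12(h/t^2-1)^2$. This holds for attributes with three values, both for intervals and for unrestricted generalization.*

The proof is in the appendix. When $h\le2t^2$, the lower bound in Theorem 3.3(2) follows from $\rho_{\rm np}\ge1$.

## 6 Approximating optimal $k$-anonymity with bounded rank

Let $\mathcal C$ be the family of all sets of records with size in $[k,2k-1]$.

### 6.1 Optimizing the estimated loss

**Theorem 6.1** *We have $\rho_{\rm p}(k,t)\le1+2R$ and $\rho_{\rm np}(k,t)=O((1+k/t^2)^2)$. For a sufficiently large constant $C$ and $C\sqrt k\le t\le k$, both ratios are at most $1+2^{-\Omega(t^2/k)}$.*

**Proof.** Suppose that $L\le d\le\kappa L$ on $\mathcal C$. A clustering $\gamma\subseteq\mathcal C$ that minimizes $\sum_{S\in\gamma}|S|L(S)$ then has loss at most $\kappa\cdot OPT$. Lemmas 4.3 and 4.5 give the first two bounds.

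For the third, apply Theorem 4.2 with $s=2k$ and $\varepsilon=2^{-\beta t^2/k}$. Choose the constant $\beta>0$ so small that the polynomial $p$ has degree at most $t-1$. Then $P=p-p(0)$ is within $2\varepsilon$ of $1$ on $\{1,\dots,2k\}$. Both (2) and (5) therefore lie between $(1-6\varepsilon)d(I)$ and $(1+6\varepsilon)d(I)$ for $I\in\mathcal C$. For large $C$ this gives $\kappa\le1+16\varepsilon\le1+\sqrt\varepsilon$. □

### 6.2 The leading constant

From here on we work in the proper setting, with $w$ as in Lemma 4.3. The factor $2$ in the bound $1+2R$ comes from clusters of size close to $2k$, and we now remove it. Assume that $R\ge1$, and put $M=\lceil R^{1/3}\rceil\le k$.

**Algorithm Recut**

1. Find a clustering $\gamma_0\subseteq\mathcal C$ that minimizes $W=\sum_{S\in\gamma_0}|S|w(S)$.
2. For $S,S'\in\gamma_0$, call $S'$ a *neighbor* of $S$ if $w(S')\le2Mw(S)$ and $\delta(S,S')\le Mw(S)$. Call $S$ *crowded* if it has at least $M$ neighbors, itself included. For each crowded $S$, fix a set $N(S)$ of exactly $M$ neighbors that includes $S$.
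3. Scan the crowded clusters by non-decreasing $w$. Make $S$ a *leader* if $N(S)$ is disjoint from $N(S_0)$ for every earlier leader $S_0$. Each leader $S_0$ starts a *group* consisting of $N(S_0)$.
4. Add each crowded cluster $S$ that is still in no group to the group of a leader $S_0$ that precedes it and satisfies $N(S)\cap N(S_0)\ne\emptyset$.
5. In each group, list the records cluster by cluster. If there are $n'$ of them, cut the list into $\lfloor n'/k\rfloor$ consecutive blocks whose sizes differ by at most one.
6. Output all blocks, and all clusters of $\gamma_0$ that are in no group.

**Theorem 6.2** $\rho_{\rm p}(k,t)\le R+O(R^{2/3}+1)$.

**Proof.** For $R<1$ this follows from Theorem 6.1. Otherwise we use Algorithm Recut. Since $w\le d$,
$$k\sum_{S\in\gamma_0}w(S)\le W\le OPT.\tag{7}$$

*The blocks.* Consider a group with leader $S_0$, and fix a record $z\in S_0$. Every record in a cluster of $N(S_0)$ is within distance $(1+M+2M)w(S_0)\le4Mw(S_0)$ of $z$. If $S$ was added in Step 4, then $w(S_0)\le w(S)$. Passing through a common neighbor shows that every record of $S$ is within $8Mw(S)$ of $z$.

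Put $\tilde w(S)=w(S_0)$ for $S\in N(S_0)$, and $\tilde w(S)=w(S)$ for the other members of the group. Then all records of a member $S$ are within $8M\tilde w(S)$ of $z$. Moreover, $\sum\tilde w(S)\le M\sum w(S)$ over the group.

The group has at least $M$ blocks. Their sizes therefore lie between $k$ and $k(1+1/M)+1\le k(1+2/M)$. Each member of the group meets at most three blocks. Apply (1) to each block, split into its intersections with the members, and then apply (3). The costs of the blocks sum to at most
$$\sum_S\Big(\big(3+|S|/c\big)w(S)+24M\tilde w(S)\Big).$$
Multiply by the maximal block size, sum over the groups, and use (7). The total loss in the blocks is at most
$$(1+2/M)(R+27M^2)\,OPT.\tag{8}$$

*The other clusters.* Fix an optimal clustering, and let $T_x$ be its cluster that contains $x$. For a record $y$, write $w(y)$ for the value of $w$ on its cluster in $\gamma_0$. Define
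$$b(x)=d(T_x)+\frac1{|T_x|}\sum_{y\in T_x}w(y).$$
Then $\sum_xb(x)=OPT+W\le2\,OPT$.

Let $S\in\gamma_0$ be in no group, so that it is not crowded. If $w(S)=0$, then $d(S)=0$ by (3). Otherwise let $E=\{x\in S:b(x)>Mw(S)\}$.

For $x\in S\setminus E$ we have $d(T_x)\le Mw(S)$, and at least half of the records $y\in T_x$ have $w(y)\le2Mw(S)$. Those records are within $Mw(S)$ of $x$, so they lie in neighbors of $S$. The neighbors hold fewer than $2Mk$ records in all. Hence $S\setminus E$ is covered by at most $4M$ of the sets $T_x$, each of which meets $S$ and costs at most $Mw(S)$.

Apply (1) to these sets and to $E$, with any $z\in S$. By (3),
$$d(S)\le\big(2+|E|/c\big)w(S)+4M(M+1)w(S)\le\frac1{cM}\sum_{x\in S}b(x)+10M^2w(S).$$
Multiplying by $|S|<2k$ and summing bounds the loss in these clusters by
$$(4R/M+10M^2)\,OPT.\tag{9}$$
The sum of (8) and (9) is $(R+O(R^{2/3}))\,OPT$. □

### 6.3 An algorithm that is polynomial for fixed $k$

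Step 1 of Algorithm Recut is an exhaustive search. Running the greedy algorithm of [GT09] on the estimated costs avoids that search, but it multiplies the ratio by $O(\ln k)$. The following algorithm makes the logarithm additive.

**Phase 1: Producing pieces.** Solve the linear program
$$\min\sum_{S\in\mathcal C}y_S|S|w(S)\qquad\text{subject to}\qquad\sum_{S\ni x}y_S=1\ \ (x\in D),\quad y\ge0.$$
Its value is at most $OPT$. Round it by exponential clocks, as in [BNS13]. Each $S$ with $y_S>0$ draws an independent exponential time of rate $y_S$, and each record chooses the earliest set that contains it. The *piece* $I_S\subseteq S$ consists of the records that chose $S$.

**Phase 2: Producing a cover.** For each record $x$, let $S_x$ minimize $w$ among the sets of $\mathcal C$ that contain $x$, and put $r(x)=w(S_x)$. As in facility location [MP03], scan the records by non-decreasing $r$, and make $x$ a *center* if no earlier center is within distance $4r(x)$.

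Every $y\in I_S$ has $r(y)\le w(S)$. We can thus assign each nonempty piece $I_S$ to a center within distance $4w(S)$ of it. For each center $x$, pack its pieces into *bundles*, closing a bundle as soon as it has at least $k$ records. If a smaller bundle remains, add the records of $S_x$ to it.

**Phase 3: Translating the cover into a clustering.** This phase is that of [MW04, GT09]. While two sets share a record, delete that record from one of them that has more than $k$ records. If both have exactly $k$ records, unite them.

**Theorem 6.3** *In the proper setting, this rank-$t$ algorithm has expected loss $O(k/t^2+\ln k)\cdot OPT$. It runs in time $n^{O(k)}$, up to a factor polynomial in the bit length of the costs.*

**Proof.** A record of $S$ chooses $S$ with probability $y_S$, so $\mathbb E|I_S|=y_S|S|$. Given that the time of $S$ is $\tau$, this probability is $e^{-(1-y_S)\tau}$. By a union bound,
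$$\Pr(I_S\ne\emptyset)\le\int_0^\infty y_S\min\{1,|S|e^{-\tau}\}\,d\tau\le y_S(1+\ln2k).$$

The sets $S_x$ of distinct centers are disjoint, since $\operatorname{diam}(S_x)\le r(x)$. Moreover, if $x$ is a center and $y\in S_x$, then $r(y)\ge r(x)/2$. Otherwise some center preceding $x$ would lie within $4r(y)<2r(x)$ of $y$, and hence within $3r(x)$ of $x$. Therefore
$$k\sum_{x\text{ center}}r(x)\le2\sum_{y\in D}r(y)\le2\,OPT.$$

Apply (1) to each bundle, with its center as $z$, and then apply (3). The costs of the bundles sum to at most
$$\sum_{S:\,I_S\ne\emptyset}\big(5+|I_S|/c\big)w(S)+(1+2R)\sum_{x\text{ center}}r(x).$$
The expectation of this quantity is at most
$$\big(5(1+\ln2k)+R+2(1+2R)\big)\frac{OPT}k.$$
By monotonicity and sub-additivity, Phase 3 does not increase the sum of the costs. All sizes stay in $[k,3k)$, so the loss is at most $3k$ times that sum.

Finally, $|\mathcal C|\le n^{2k}$, and each $w(S)$ is computed with $2^{O(k)}$ arithmetic operations. Each step of Phase 3 decreases the total size of the sets. The time bound follows. □

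Theorems 5.2 and 6.3 together give the following.

**Corollary 6.4** *In the proper setting, rank $O(\sqrt{k/\ln k})$ suffices for a randomized $O(\ln k)$-approximation in time $n^{O(k)}$. Rank $\Omega(\sqrt{k/\ln k})$ is necessary for that ratio, with any running time.*

## 7 Conclusions

We determined how the attainable approximation ratio for $k$-anonymization depends on the rank of the hypergraph representation. For hierarchies it decreases like $k/t^2$. For intervals and unrestricted generalization, under the monotone entropy measure, it decreases like $k^2/t^4$. In both settings, sets of size $\omega(\sqrt k)$ already determine a clustering whose loss is $(1+o(1))\,OPT$.

Three questions remain. First, for fixed $t\ge3$, our bounds place the coefficient of $k$ in $\rho_{\rm p}(k,t)$ only between $1/t^2$ and $1/(t-1)^2$. Second, the databases of Theorem 5.2 are very large compared with $k$, and better ratios may be possible when $n$ is polynomial in $k$. Third, the algorithm of Section 6.3 reads $n^{O(t)}$ numbers but runs in time $n^{O(k)}$. We have not determined the best ratio when the running time is also limited to $n^{O(t)}$.

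## 8 Appendix

### 8.1 Proof of Lemma 4.6

We first show that no polynomial $p$ of degree at most $t$ vanishes on $\{0,\dots,h\}\setminus J$ and maps $J$ into $[1,\rho]$. Suppose that $p$ does.

In case (a), let $\Delta=\max_{[0,h]}|p'|$. Then $\Delta\ge1$, since $p(0)=0$ and $p(1)\ge1$. On $[0,h]$, the values of $p$ lie in $[-\Delta/2,\rho+\Delta/2]$. Markov's inequality for polynomials gives $\Delta\le t^2(\rho+\Delta)/h$. Hence $\rho\ge h/t^2-1$, a contradiction.

In case (b), let $\varepsilon=\rho-1$, which is at most $1/3$ if $C_1\ge2$. Since $\deg p\le h-2$,
$$\sum_{a=0}^{h-1}(-1)^a\binom{h-1}a(p(a)-1)=0.$$
The term with $a=0$ is $-1$, so $\varepsilon\ge2^{-(h-1)}$. Theorem 4.2, with $s=h-1$, now gives $t=\Omega(\sqrt{C_1}\,t)$. This is a contradiction for large $C_1$.

Thus the subspace of $\mathbb R^{\{0,\dots,h\}}$ formed by polynomials of degree at most $t$ is disjoint from the compact box of vectors that vanish off $J$ and lie in $[1,\rho]$ on $J$. Some vector $\psi$ is therefore orthogonal to the subspace and has positive inner product with every vector in the box. The subspace has a rational basis, so we may take $\psi$ rational.

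Write $\psi=\psi_1-\psi_0$, where $\psi_1$ and $\psi_0$ are its positive and negative parts. Minimizing the inner product over the box gives $\psi_1(J)>\rho\,\psi_0(J)$. Orthogonality to the constants shows that $\psi_0$ and $\psi_1$ have equal mass, which we normalize to $1$. One of the polynomials $a$ and $a(h-a)$ is positive on $J$ and vanishes off $J$. Orthogonality to it gives $\psi_0(J)>0$.

Let $\mu_i$ be the distribution on $\{0,1\}^h$ that draws a weight from $\psi_i$ and then a uniform vector of that weight. Given the weight $a$, the probability of a fixed pattern on $t$ coordinates is a polynomial in $a$ of degree at most $t$. So $\mu_0$ and $\mu_1$ have the same $t$-wise marginals. Let $Q_i$ list the vectors with multiplicities proportional to $\mu_i$, using one common denominator for both matrices. □

### 8.2 Proof of Lemma 5.1

The free product of $m$ cyclic groups of order $k$, with generators $a_1,\dots,a_m$, is residually finite [Gru57]. It therefore has a finite quotient $G$ in which no nontrivial reduced word of at most $g$ syllables is the identity.

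Let $\Gamma$ be the following bipartite graph. On one side are the *points* $x\in G$. On the other are the *cosets* $\ell=x\langle a_i\rangle$, each labeled by its type $i$. There is an edge $e_{x\ell}$ whenever $x\in\ell$. A cycle of length $2q$ in $\Gamma$ yields a reduced word of $q$ syllables that equals the identity. Hence every set of fewer than $g$ edges is a forest.

A *chain* is a formal combination of edges with coefficients in $\mathbb Z_k$. Its boundary is the formal combination of vertices defined by linearity from $\partial e_{x\ell}=x-\ell$. Fix a point $o$, and let
$$V=\{(x,\xi):x\in G,\ \xi\text{ a chain},\ \partial\xi=x-o\}.$$
This set is finite and contains $(o,0)$. For $(x,\xi)\in V$, let $\ell$ be the coset of type $i$ through $x$. The member of $\mathcal L_i$ that contains $(x,\xi)$ is
$$\{(y,\ \xi+e_{y\ell}-e_{x\ell}):y\in\ell\}.$$
These sets have size $k$ and partition $V$.

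The auxiliary maps are the coefficients $\xi(e)$, one for each edge $e$. For each coset $\ell$, fix a bijection $\lambda_\ell:\ell\to\mathbb Z_k$, and define a main map of the same type as $\ell$ by
$$z_\ell(x,\xi)=\sum_{y\in\ell}\lambda_\ell(y)\,\xi(e_{y\ell}).$$

On the member of $\mathcal L_i$ displayed above, only the coefficients of the $k$ edges at $\ell$ change, and $z_\ell$ changes by $\lambda_\ell(y)-\lambda_\ell(x)$. This proves (a).

For (b), let $\mathcal F$ be the spanning subgraph of $\Gamma$ formed by the edges whose coefficients are non-constant on $S$. By assumption, it is a forest. Fix $(x_0,\xi_0)\in S$. For any $(x,\xi)\in S$, the chain $\xi-\xi_0$ is supported on $\mathcal F$ and has boundary $x-x_0$. The coefficients of such a boundary sum to zero on each component of $\mathcal F$, so $x$ and $x_0$ lie in one component.

A chain on a forest is determined by its boundary, as is seen by removing leaves. Therefore $\xi-\xi_0$ is the signed path from $x_0$ to $x$ in $\mathcal F$. In particular, distinct elements of $S$ have distinct points $x$.

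Let $\mathcal T$ be the union of these paths, rooted at $x_0$. Suppose that the path to $x$ enters a coset $\ell$ from its parent $p$ and leaves to a child $y$. Then
$$z_\ell(x,\xi)-z_\ell(x_0,\xi_0)=\lambda_\ell(y)-\lambda_\ell(p).$$
These differences are nonzero, and they are distinct for distinct children. So $|z_\ell(S)|-1$ is at least the number of children of $\ell$ in $\mathcal T$. Summing over $\ell$ counts all points of $\mathcal T$ other than the root, and there are at least $|S|-1$ of them. □

### 8.3 Proof of Theorem 5.3

Fix $1\le\rho<h/t^2-1$, and take $Q_0,Q_1$ from Lemma 4.6 with $J=\{1,\dots,h\}$. Define a matrix $Q_i'$ with $k$ rows over the ordered set $\{-1,0,1\}$. For each ordered pair $(v,v')$ of columns of $Q_i$, it has the column obtained by stacking $-v$ on $v'$, with a final $0$ if $k$ is odd. Then $Q_0'$ and $Q_1'$ are $t$-twins, and exactly $\nu_i^2$ columns of $Q_i'$ contain both signs.

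We define databases $D_0,D_1$ on the same labels. There are records $(a,b,f,\sigma)$, where $a,b,f\in\{1,\dots,k\}$ and $\sigma\in\mathbb Z_3$. There are also two *ballast classes*, each consisting of $N\ge k$ identical records. Records with $\sigma=0$ are *grid records*. A *line* is a set of $k$ grid records in which only $a$ varies, or only $b$ varies. The columns are of two kinds.

- *Main columns.* In $D_i$, the record $(a,b,f,\sigma)$ holds row $a$ of $Q_i'$ followed by row $b$ of $Q_{1-i}'$, with $\sigma$ added to every entry modulo $3$. One ballast class holds $-1$ in all main columns, and the other holds $1$.
- *Guard columns.* For each grid record $x$ and each ballast class, there are $k^3\nu_1^2$ copies of the following column. It is $-1$ on $x$ and on that class, $0$ on the other records that share a line with $x$, and $1$ elsewhere.

Outside the ballast, every main column contains each value exactly $k^3$ times. So all main columns, in both databases, have the same penalties. The guard columns are the same in both databases. Since $Q_0'$ and $Q_1'$ are $t$-twins, $D_0$ and $D_1$ have the same rank-$t$ representation.

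Now let $N\to\infty$, keeping everything else fixed. In every column the frequencies of $-1,0,1$ tend to $\frac12,0,\frac12$. For either type of generalization, a column thus contributes $1+o(1)$ to $d(S)$ if $S$ has both signs in it, and $o(1)$ otherwise.

In $D_0$, cluster the grid records by the lines in which $a$ varies. In $D_1$, use the lines in which $b$ varies. Every other record belongs to a class of at least $k$ identical records, and these classes cost nothing. Hence
$$OPT(D_i)\le k^3\nu_0^2+o(1).$$

Consider any clustering. Suppose first that a grid record $x$ is clustered with a record that shares no line with it. Then one of the two families of guard columns of $x$ has both signs on that cluster. The loss is at least $k^3\nu_1^2-o(1)$ in both databases.

Otherwise, each cluster that contains a grid record consists of at least $k$ grid records, every two of which share a line. Such a cluster is a line. Every line costs $\nu_1^2+o(1)$ in one of the two databases.

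In either case, the losses in $D_0$ and $D_1$ sum to at least $k^3\nu_1^2-o(1)$. The algorithm has the same output distribution on both, so its ratio is at least $\nu_1^2/(2\nu_0^2)>\rho^2/2$. Let $\rho$ tend to $h/t^2-1$. □
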